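# A Sharp General Lower Bound on Shallow Neural Nets Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case number of neurons that a shallow network needs to approximate a continuous function $f$ on a compact subset of $\mathbb R^d$ with accuracy $\varepsilon$. Let $R$ be the diameter of the set divided by the inverse modulus of continuity. The number of exponential neurons is $\Theta(R)^d$ on convex sets, $\Theta(R\log R)^d$ on connected sets, and $\Theta\big(R+\frac Rd\log(\|f\|_\infty/\varepsilon)\big)^d$ on arbitrary sets, with absolute implied constants. If arbitrary activation functions are allowed, the same holds with exponent $d-1$.

## 1 Introduction, Results

Networks with one hidden layer approximate every continuous function on every compact set. Quantitative versions of this fact usually assume that the set is a cube or a ball, and their constants depend on the dimension. Hakl and Fojtík [7] kept the full generality and estimated the number of exponential neurons in terms of the dimension, the diameter, the accuracy and the inverse modulus of continuity. We find the best possible estimate of this kind.

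**Definition 1.1.** Let $K\subset\mathbb R^d$ be compact, $f:K\to\mathbb R$ continuous and $\varepsilon>0$. Let $\omega^{-1}(f,\varepsilon)$ be the supremum of all $\delta$ such that $|f(x)-f(y)|\le\varepsilon$ whenever $x,y\in K$ and $|x-y|<\delta$. We call $(K,f,\varepsilon)$ an *$(R,L)$-task* if
$$\operatorname{Diam}K\le R\,\omega^{-1}(f,\varepsilon/2),\qquad \|f\|_\infty\le L\varepsilon .$$
A function $g$ *solves* the task if $|f-g|<2\varepsilon$ on $K$.

This is the normalization of the main theorem of [7], whose bound is exponential in $R$. Fix a class of compact sets. Let $h_{\exp}$ be the least number of exponential neurons that suffices for every $(R,L)$-task on a set of this class. Define $h_{\rm ridge}$ in the same way, but let each neuron have its own continuous activation function. For all $d\ge2$, $R\ge R_0$ and $L\ge6$ we prove
$$(cR\Lambda)^d\le h_{\exp}\le (CR\Lambda)^d,\qquad (cR\Lambda)^{d-1}\le h_{\rm ridge}\le (CR\Lambda)^{d-1},\tag{1}$$
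where $c,C,R_0$ are absolute positive constants and $\Lambda$ is as follows.

| class of sets | $\Lambda$ |
|---|---|
| convex | $1$ |
| connected | $1+\min\{\frac1d\log L,\ \log R\}$ |
| all compact sets | $1+\frac1d\log L$ |

The weights are unrestricted. Letting $L\to\infty$ shows that, on connected sets, the best bound in terms of $d$ and $R$ alone is $\Theta(R\log R)^d$. On general sets no bound independent of $\|f\|_\infty$ exists, whatever the activation. The introduction of [7] announces a dependence on $\|f\|_\infty$, but the displayed estimate omits it and therefore cannot hold as printed.

The upper bounds follow by classical methods: a Jackson operator as in Newman and Shapiro [15], and the emulation of polynomials by neurons as in Mhaskar [13]. For fixed $d$, the first row of the table is essentially known. Maiorov [9] found the exponent $d-1$ for ridge functions on a ball (see [6] for a general version), and Maiorov and Meir [10] obtained the exponent $d$, up to a logarithm, for several standard activations. Our contribution is the lower bounds in the other two rows, together with the uniformity in $d$.

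The earlier lower bounds count sign patterns, and counting does not explain the factor $\Lambda^d$. For fixed $d$ a task is described to the required accuracy by $O(R^d\log L)$ bits, yet it can require $R^d\log^dL$ neurons. The obstruction is that shallow networks localize badly, which Chui, Li and Mhaskar [3] observed in qualitative form.

We quantify this by a maximum principle. A sum of $h$ exponentials that is bounded by $1$ on a shell is bounded by $\exp(O(dh^{1/d}))$ inside it. The Turán–Nazarov inequality [14] and its multivariate form [5] allow any set of positive measure in place of the shell, but for general frequencies their exponent is linear in $h$.

We then extend the principle to the neighbourhood of a periodic skeleton of bent wires. The hard function is large on a random connected part of the skeleton and vanishes away from it. A rank argument shows that a small network would make a related Fourier transform concentrate on a small set. Periodization turns this into an exponential sum with too few terms for the maximum principle.

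Several ingredients are borrowed. The finite rank of kernels generated by exponential sums goes back to Kronecker (see [1]). Fourier concentration of ridge sums was exploited by Eldan and Shamir [4]. Periodization is the method of Benedicks [2], Nazarov [14] and Jaming [8]. The division step in Lemma 2.1 comes from the proof of the Malgrange–Ehrenpreis theorem [12].

## 2 Optimal Approximation of a Continuous Function

Throughout, $d\ge 2$, and $c,C$ are absolute positive constants that may change from line to line. We write $B(x,r)$ for the closed Euclidean ball and $B_r=B(0,r)$. Its volume in $\mathbb R^d$ satisfies $|B_r|\le(Cr/\sqrt d)^d$. Put $e_\zeta(x)=\exp(2\pi i\sum_j\zeta_jx_j)$ for $\zeta\in\mathbb C^d$, and $\widehat F(\zeta)=\int Fe_{-\zeta}$.

**Definition 2.1.** Let $G_{\exp,h}$ be the set of sums $\sum_{j=1}^hc_je^{\langle a_j,x\rangle}$ with $c_j\in\mathbb R$ and $a_j\in\mathbb R^d$. Let $G^{\mathbb C}_{\exp,h}$ be the same set with complex $c_j$ and $a_j$. Let $G_{{\rm ridge},h}$ be the set of sums $\sum_{j=1}^h\varphi_j(\langle a_j,x\rangle)$ with $a_j\in\mathbb R^d$ and continuous $\varphi_j:\mathbb R\to\mathbb R$.

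The first lemma is the maximum principle.

**Lemma 2.1.** Let $\Omega\subset\mathbb R^d$ be compact with diameter at most $A$. Let $0<\rho\le A$ and $S=\{x:0<\operatorname{dist}(x,\Omega)\le\rho\}$. Every $u\in G^{\mathbb C}_{\exp,h}$ satisfies
$$\max_\Omega|u|\le\exp\Big(C\frac A\rho\,d\,h^{1/d}\Big)\sup_S|u| .$$

*Proof.* By translation it suffices to estimate $u(0)$ when $0\in\Omega$. Put
$$n=\lceil dh^{1/d}\rceil,\qquad r=\rho/4,\qquad T=3n/r.$$
Then $n\ge d$ and $h<\binom{n+d}d\le4^n$. Let $\psi=\psi_{r,3n}$ be the density from Lemma A.2, and put $\chi=\mathbf 1_{\Omega+B_{3r}}*\psi$ and $w=\chi u$. The function $\chi$ is of class $C^n$, equals $1$ on $\Omega+B_{2r}$, and vanishes outside $\Omega+B_\rho\subset B_{2A}$.

*Part 1: a large Fourier coefficient.* The operator on $L^2(B_r)$ with kernel $u(x-y)$ has rank at most $h$ and trace $|B_r|u(0)$. Its kernel also equals $w(x-y)$, so its norm is at most $\max_{\mathbb R^d}|\widehat w|$. After multiplying $u$ by some $e_\xi$ with real $\xi$, we may assume that this maximum is attained at $0$. Hence
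$$|u(0)|\le h\,|B_r|^{-1}|\widehat w(0)|.\tag2$$

*Part 2: a differential equation.* Write $u=\sum c_je_{a_j}$. Since $h<\binom{n+d}d$, some nonzero polynomial $P$ of degree at most $n$ vanishes at all $a_j$. Thus $P(D)u=0$, where $D=\nabla/(2\pi i)$.

Normalize $P$ so that its maximal modulus on the complex ball $|\zeta|\le T$ is $1$, attained at $\zeta_0$. Then $|P(\zeta)|\le\max(1,|\zeta|/T)^n$ on $\mathbb C^d$. Integration by parts gives $\int u\,e_{-\zeta}\,P(\zeta-D)\chi=0$, so
$$P(\zeta)\widehat w(\zeta)=\int u\,e_{-\zeta}\,\big[P(\zeta)\chi-P(\zeta-D)\chi\big].$$
The bracket vanishes outside $S$, because $\chi$ is locally constant there. For $|\zeta|\le T$, Fourier inversion and Lemma A.2 give
$$|P(\zeta-D)\chi|\le\|P(\zeta-D)\psi\|_1\le|B_r|\int 2^n\max(1,|\xi|/T)^{-2n}d\xi\le2^{n+1}|B_r||B_T|\le e^{Cn}.$$
Also $|e_{-\zeta}|\le e^{4\pi AT}$ on $B_{2A}$. Therefore
$$|P(\zeta)\widehat w(\zeta)|\le e^{CnA/\rho}\,|B_{2A}|\sup_S|u|\qquad(|\zeta|\le T).\tag3$$

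*Part 3: division.* Factor $p(z)=P(z\zeta_0)=b\prod(z-z_j)$. Then
$$1=|p(1)|\le2^n|b|\prod\max(1,|z_j|).$$
By Jensen's formula, the mean of $\log|p|$ over the unit circle is at least $-n\log2$. Since $\log|\widehat w(z\zeta_0)|$ is subharmonic, $|\widehat w(0)|$ is at most $2^n$ times the right side of (3). Insert this in (2) and use $h|B_{2A}|/|B_r|\le e^{CnA/\rho}$. ∎

To treat connected sets we need the same principle for an unbounded region. This fails for a straight tube, so we use tubes that bend.

Write points as $(x',s)\in\mathbb R^{d-1}\times\mathbb R$ and call $s$ the height. By Lemma A.3 there is a lattice $\Gamma_0\subset\mathbb R^{d-1}$ with minimal distance at least $1$ and covering radius at most $3/2$. For $d=2$ take $\Gamma_0=\mathbb Z$. Put $\Gamma=\Gamma_0\times3\mathbb Z$. Its covering radius is less than $3$, and its covolume $\Delta$ satisfies $|B_{1/2}|\le\Delta\le|B_3|$.

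Fix a unit vector $v\in\mathbb R^{d-1}$. *Layer* $0$ consists of the following segments, for all $k\in\Gamma_0$:

- the *links* from $(k,0)$ to $(k+b,1)$, where $b\in\Gamma_0$ and $|b|\le3$ (for $d=2$ only $b\in\{0,1\}$);
- the *pin* from $(k,1)$ to $(k+v,2)$;
- the *return* from $(k+v,2)$ to $(k,3)$.

Layer $j\in\mathbb Z$ is layer $0$ raised by $3j$. The *skeleton* $\mathcal W$ is the union of all layers, and $\mathcal W_s\subset\mathbb R^{d-1}$ is its section at height $s$. Put $z_0=(v,2)$. The points of $z_0+\Gamma$, where pins meet returns, are the *elbows*. Finally, fix
$$\eta=10^{-5},\qquad\delta_0=\eta^3 .$$

**Lemma 2.2.** Let $u\in G^{\mathbb C}_{\exp,h}$ be bounded on $\mathbb R^d$, and let $|u|\le1$ outside $E=\{x:\operatorname{dist}(x,\mathcal W)<2\eta\}$. Then $\sup|u|\le\exp(Cdh^{1/d})$.

*Proof.* Put $n=dh^{1/d}$ and $\sup|u|=e^\tau$. We may assume $\tau>0$.

*Part 1: a weighted form of Lemma 2.1.* Let $\Omega$ be compact with diameter at most $1$, and let $S$ be its shell of thickness $\eta$. Let $x_0\in\Omega$, let $\ell$ be a linear form of norm $1$, and let $0\le\sigma\le\tau$. Suppose that
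$$|u(x)|\le e^{\tau-\sigma}\quad\text{for all }x\in S\text{ with }\ell(x-x_0)>-\eta.\tag4$$
The function $u(x)e^{\sigma\ell(x-x_0)/4}$ lies in $G^{\mathbb C}_{\exp,h}$. Since $|x-x_0|\le2$ on $S$, its modulus there is at most $e^{\tau-\eta\sigma/4}$. Lemma 2.1 gives, with an absolute $C_1$,
$$|u(x_0)|\le e^{\tau-\Phi(\sigma)},\qquad\Phi(\sigma)=\max\{0,\ \eta\sigma/4-C_1n\}.\tag5$$

*Part 2: the elbows.* Let $x_0\in E$ have height in $[2-\eta,2]$ modulo $3$. It lies within $0.1$ of an elbow $z$. Take $\Omega=B(z,1/2)$ and $\ell(x)=\langle x',v\rangle$. By Lemma A.4(c), every $x\in S\cap E$ satisfies $\ell(x-z)\le-0.3$. So (4) holds with $\sigma=\tau$. Hence $|u|\le e^{\tau-\Phi(\tau)}$ at all these heights, the bound being trivial outside $E$.

*Part 3: sweeping upwards.* Suppose that $|u|\le e^{\tau-\sigma}$ at all heights in $[s_1-\eta,s_1]$. Apply Lemma A.4(b) at height $s_1$ with $\beta=1$, obtaining a set $Z$ and $r\in[1/2000,1/10]$. Since $20\eta<r$, Lemma A.4(a) shows that every $(x',s)\in E$ with $|s-s_1|\le3\eta$ has $x'\in Z+B_{2r}$.

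Let $x_0\in E$ have height in $[s_1,s_1+\eta]$. For a suitable $z\in Z$, it lies in the cylinder $\Omega=B(z,2r)\times[s_1,s_1+2\eta]$. Take $\ell(x',s)=-s$. A point $x\in S$ with $\ell(x-x_0)>-\eta$ is of one of two kinds:

- its height is in $[s_1-\eta,s_1)$, where the assumed bound applies;
- its height is in $[s_1,s_1+2\eta)$ and $2r<|x'-z|\le2r+\eta$, so that $x\notin E$.

Thus (4) holds, and $|u|\le e^{\tau-\Phi(\sigma)}$ at all heights in $[s_1,s_1+\eta]$.

After $j=3/\eta$ applications of (5), all heights are covered. Since $\sup|u|=e^\tau$, the iterate $\Phi^j(\tau)$ is zero. But $\Phi^j(\tau)\ge(\eta/4)^j\tau-2C_1n$, so $\tau\le Cn$. ∎

Lemma 2.2 says that reaching the size $e^t$ on the skeleton costs $(ct/d)^d$ exponentials. The next lemma shows that this cost is paid once for every cell of $\Gamma$, provided the values at the elbows have a well spread spectrum. Below, $\Gamma^*$ is the dual lattice and $\theta$ is uniformly distributed in $\mathbb R^d/\Gamma^*$.

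**Lemma 2.3.** There is an absolute $C_0$ with the following property. Let $A\ge1$, put $N=|B_A|/\Delta$, and let $t\ge C_0d$ be an integer. Let $F$ be a bounded Borel function on $\mathbb R^d$ such that

1. $F(x)=0$ if $|x|>A$ or $\operatorname{dist}(x,\mathcal W)\ge\eta$;
2. for each $k\in\Gamma$, $F$ equals a constant $b_k$ on $B(z_0+k,\delta_0)$;
3. $\big|\sum_kb_ke_{-\theta}(k)\big|\ge e^t\sqrt N$ with probability at least $1/24$.

Suppose that $|g-F|\le2$ on $B_{3A}$. If $g\in G^{\mathbb C}_{\exp,h}$, then $h\ge(cAt/d)^d$. If $g\in G_{{\rm ridge},h}$, then $h\ge(cAt/d)^{d-1}$.

*Proof. Part 1: concentration of $\widehat F$.* For $T\ge1$ put $r(T)=h$ in the exponential case and $r(T)=42hAT$ in the ridge case. We find a set $\Sigma_T\subset B_T$ with
$$|\Sigma_T|\le\frac{4r(T)}{|B_A|},\qquad\int_{B_T\setminus\Sigma_T}|\widehat F|^2\le2^{d+3}|B_A|.\tag6$$

Let $V\subset L^2(B_A)$ consist of the complex polynomials of degree at most $n=\lceil40AT\rceil$, extended by zero. Convolution with one exponential has rank at most $1$ on $V$. The convolution of $q\in V$ with a ridge function of unit direction $a$ depends only on the integrals of $q$ over the hyperplanes $\langle a,x\rangle=s$. Integrating monomials shows that these integrals have the form $(A^2-s^2)_+^{(d-1)/2}p(s)$ with $\deg p\le n$. So in both cases the map $q\mapsto g*q$ has rank at most $r(T)$ on $V$.

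Let $(q_j)$ be an orthonormal basis of the kernel of this map, and $(q_j')$ one of its orthogonal complement in $V$. For $|\xi|\le T$, the Taylor polynomial of degree $n$ approximates $e_\xi$ within $1/2$ on $B_A$. Hence
$$\sum|\widehat{q_j}(\xi)|^2+\sum|\widehat{q'_j}(\xi)|^2\ge\tfrac34|B_A|.$$
Let $\Sigma_T$ be the part of $B_T$ where the second sum exceeds $|B_A|/4$. That sum has integral at most $r(T)$, which gives the first inequality in (6).

Next, $F*q_j$ vanishes outside $B_{2A}$ and equals $(F-g)*q_j$. Bessel's inequality gives $\sum|F*q_j(x)|^2\le4|B_A|$ for $x\in B_{2A}$. By Plancherel's theorem,
$$\int|\widehat F|^2\sum|\widehat{q_j}|^2\le2^{d+2}|B_A|^2 .$$
On $B_T\setminus\Sigma_T$ we have $\sum|\widehat{q_j}|^2\ge|B_A|/2$. This proves (6).

*Part 2: periodization.* The bounded function
$$U_\theta(x)=N^{-1/2}\sum_{k\in\Gamma}F(x+k)e_{-\theta}(k)$$
has a Fourier series in the characters $e_\xi$, $\xi\in\theta+\Gamma^*$, with coefficients $\gamma(\xi)=N^{-1/2}\Delta^{-1}\widehat F(\xi)$. Put
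$$\mu_i=4^it,\qquad\rho_i=2^{-i}\delta_0,\qquad T_i=\mu_i/\rho_i.$$
For $i\ge1$, let $X_i$ be the number of points of $\theta+\Gamma^*$ in $\Sigma_{T_i}$. Summing over $\xi\in\theta+\Gamma^*$, let
$$Y_i=\sum_{\xi\in B_{T_i}\setminus\Sigma_{T_i}}|\gamma(\xi)|+\sum_{|\xi|>T_i}(T_i/|\xi|)^{2d}.$$
For $\phi\ge0$ we have $\mathbb E\sum_{\xi\in\theta+\Gamma^*}\phi(\xi)=\Delta\int\phi$. Using (6) and $|\gamma|\le1+|\gamma|^2$, we get
$$\mathbb EX_i\le4r(T_i)/N,\qquad\mathbb EY_i\le2\Delta|B_{T_i}|+2^{d+3}\le(C8^it/d)^d.$$
Since $2\sum_i1/(100i^2)<1/24$, Markov's inequality provides one $\theta$ for which the inequality in assumption 3 holds and, for all $i\ge1$,
$$X_i\le400\,i^2r(T_i)/N,\qquad Y_i\le100\,i^2(C8^it/d)^d\le e^{\mu_i/16}.\tag7$$
The last inequality holds when $C_0$ is large. Fix this $\theta$.

*Part 3: choice of the scale.* We have no upper estimate for $U_\theta$, so the index $i$ must be adapted to it. Say that a function $U$ has *level* $i\ge1$ if $\mu_{i-1}\le\log\sup|U|<\mu_i$. Let $\psi_i=\psi_{\rho_i,\mu_i}$ as in Lemma A.2.

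The radii $\rho_1,\rho_2,\dots$ sum to $\delta_0$. So convolving $U_\theta$ with finitely many distinct $\psi_i$ preserves its value at $z_0$, which has modulus at least $e^t$. Every such convolution therefore has a level. It also vanishes outside the set $E$ of Lemma 2.2.

Start with $U_\theta$. If the current function has level $i$, convolve it with $\psi_i$. The level cannot increase. If it drops, repeat; otherwise stop. The process ends with two functions $U'$ and $U''=U'*\psi_i$, both of level $i$.

The coefficient of $U''$ at $\xi$ has modulus at most $|\gamma(\xi)|$. For $|\xi|>T_i$ it is also at most
$$e^{\mu_i}|\widehat{\psi_i}(\xi)|\le e^{\mu_i}\big(T_i/(\pi|\xi|)\big)^{\mu_i}\le(T_i/|\xi|)^{2d}.$$
Let $u$ be the part of the Fourier series of $U''$ with frequencies in $\Sigma_{T_i}$. It is a bounded exponential sum with at most $X_i$ terms. As $U''$ is continuous, $|U''-u|\le Y_i$ everywhere. Hence $e^{-\mu_i/16}|u|\le1$ outside $E$, while
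$$e^{-\mu_i/16}\sup|u|\ge e^{\mu_i/4-\mu_i/16}-1\ge e^{\mu_i/8}.$$
Lemma 2.2 yields $X_i\ge(c\mu_i/d)^d$. By (7) and $N\ge(A/3)^d$,
$$r(T_i)\ge4^{id}\,i^{-2}(cAt/d)^d .$$
This is the claim in the exponential case. In the ridge case $r(T_i)\le ChA8^it$, and $4^{id}\ge16^i\ge i^28^i/2$. So $h\ge(cAt/d)^d/(CAt)$, which gives the claim after decreasing $c$. ∎

It remains to build tasks to which Lemma 2.3 applies. On a connected set the function must climb slowly to its large value, and a long wire provides the room for this.

**Theorem 2.4.** There are absolute constants $c,C,R_0>0$ such that (1) holds for all $d\ge2$, $R\ge R_0$ and $L\ge6$, in each of the three classes. The lower bound for $h_{\exp}$ remains valid with complex weights.

*Proof. Part 1: upper bounds.* We may assume that $K\subset B_A$, where $A=\operatorname{Diam}K>0$. Put $\delta=A/R$. For $y\in B_A$ let $p(y)$ be the lexicographically first nearest point of $K$, and let $F=f\circ p$. For $x\in K$ we have $|p(y)-x|\le2|y-x|$. So the operator $J$ of Lemma A.1 satisfies
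$$|JF-f|\le\varepsilon/2+e^{-m}\operatorname{osc}f\quad\text{on }K,$$
where $\operatorname{osc}f=\max f-\min f$. The error is less than $\varepsilon$ for $m=d+\lceil\log(1+\operatorname{osc}f/\varepsilon)\rceil$. We now consider the three classes.

- For every $K$ we have $\operatorname{osc}f\le2L\varepsilon$.
- If $K$ is connected, cover it by $(1+6R)^d$ or fewer balls of radius $\delta/3$. On each of them $f$ varies by at most $\varepsilon/2$, and $f(K)$ is an interval. Hence also $\operatorname{osc}f\le(1+6R)^d\varepsilon$.
- If $K$ is convex, subdividing a segment gives $|F(y)-f(x)|\le(1+2|y-x|/\delta)\varepsilon/2$. By (8), the choice $m=d$ already gives error at most $(1+e^{-d})\varepsilon/2$.

In each class we obtain a polynomial $P$ of degree at most $n$, with $n\le CdR\Lambda$ and $|P-f|<\varepsilon$ on $K$.

Replace each $x_j$ in $P$ by $(e^{\lambda x_j}-1)/\lambda$. The result has at most $\binom{n+d}d\le(CR\Lambda)^d$ exponential neurons, and it tends to $P$ uniformly on $K$ as $\lambda\to0$.

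For ridge functions, choose a basis of the homogeneous polynomials of degree $n$ consisting of powers $\langle a_j,x\rangle^n$. Differentiation shows that the lower powers of the same forms span the lower degrees. So $P$ is a sum of $\binom{n+d-1}{d-1}\le(CR\Lambda)^{d-1}$ ridge functions.

*Part 2: lower bounds on convex sets.* From now on $\varepsilon=1$. Put $A=R/96$, $K=B_{2A}$ and $X=\Gamma\cap B_A$, so that $|X|\ge(cR)^d$. For signs $s_k=\pm1$ let
$$f(x)=6\sum_{k\in\Gamma}s_k(1-2|x-k|)_+ .$$
This function is $12$-Lipschitz and defines an $(R,6)$-task.

Let $H=(s_{x+y})_{x,y\in X}$. For independent random signs $\mathbb E\operatorname{tr}H^4\le3|X|^3$, because a product of four signs has mean zero unless its first index equals another one. Fix signs with $\operatorname{tr}H^4\le3|X|^3$.

Let $g$ solve the task. In the exponential case the matrix $(g(x+y)/6)_{x,y\in X}$ has rank $r\le h$. In the ridge case use $Jg$ in place of $g$, where $J$ is taken on $K$ with $\delta=1/24$ and $m=d$. This is a sum of $h$ ridge polynomials of degree at most $CdR$, so the matrix has rank $r\le CdRh$. Moreover $|Jg-f|\le3$, since $|Jf-f|\le1$ as in Part 1.

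In both cases the matrix is entrywise within $1/2$ of $H$. By the Eckart–Young theorem and the Cauchy–Schwarz inequality, the singular values of $H$ satisfy
$$\tfrac34|X|^2\le\sum_{j\le r}\sigma_j(H)^2\le(3r|X|^3)^{1/2}.$$
Thus $r\ge3|X|/16$, which gives both lower bounds with $\Lambda=1$.

*Part 3: construction of the sets.* Put $A=R\delta_0/6$ and $a=A/10$. These are large when $R_0$ is large.

For a compact connected set $Q\subset\mathbb R^{d-1}$, let $Y(Q)=\{k\in\Gamma_0:\operatorname{dist}(k,Q)\le3/2\}$. The *floor over $Q$* in a given layer is the union of the links of that layer with both ends over $Y(Q)$. The balls $B(k,3/2)$, $k\in Y(Q)$, cover $Q$ and all meet it, so the floor is connected. For $d=2$ it is a zigzag path.

Let $p_0=0,\dots,p_m$ be the polygonal line of Lemma A.5. Let $W\subset\mathcal W$ be the union of

- the floor over this line in layer $-1$;
- the floors over the ball $B_a\subset\mathbb R^{d-1}$ in layers $0,\dots,\lfloor a\rfloor$;
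- the *spine*, formed by the pins and returns with $k=0$ in layers $-1,\dots,\lfloor a\rfloor$;
- a set of *optional* pins with $k\in Y(B_a)\setminus\{0\}$ in layers $0,\dots,\lfloor a\rfloor$, chosen in Part 5.

Then $W$ is connected and $W\subset B_{A/2}$. Put $K_1=W+B_{\delta_0}$. Let $K_0$ be the connected component of $\{x\in B_{3A}:\operatorname{dist}(x,W)\ge2\delta_0\}$ that contains $B_{3A}\setminus B_A$. Both sets are compact, and $\operatorname{dist}(K_0,K_1)\ge\delta_0$.

We claim that $K_0$ contains every $x\in B_A$ with $\operatorname{dist}(x,\mathcal W)\ge\eta$. For $d=2$, the set $W$ is a plane tree whose edges are sides or diagonals of unit lattice squares. Its open $2\delta_0$-neighbourhood is a Jordan domain, so its complement in $B_{3A}$ is connected.

For $d\ge3$, apply Lemma A.4(b) at the height of $x$ with $\beta=\eta$. The point $x'$ lies outside the uniformly separated balls $B(z,2r)$, $z\in Z$. Their complement in $\mathbb R^{d-1}$ is path connected and unbounded. By Lemma A.4(a), the corresponding points at this height have distance at least $r/4>2\delta_0$ from $\mathcal W$. So a horizontal path joins $x$ to $B_{3A}\setminus B_A$ through such points, and the claim follows.

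*Part 4: construction of the functions.* For the class of all compact sets, put $M=L$ and $K=K_0\cup K_1$. Let $f=0$ on $K_0$ and $f=M$ on $K_1$.

For connected sets, put $M=\min\{L,a^{d/10}\}$. Choose $k\in\Gamma_0$ within $3/2$ of $p_m$, and let $I$ be the segment from $(k,-3)$ to $(k+v/2,-3)$. Its first end is in $W$. Its second end has distance at least $1/8$ from $\mathcal W$ by Lemma A.4(a), so it is in $K_0$. Hence $K=K_0\cup I\cup K_1$ is connected.

A *chain* is a finite sequence in $K$ with steps shorter than $\delta_0$, and its length is the sum of the lengths of its steps. Define
$$f(x)=\min\{M,\ \text{the infimum of the lengths of chains from }K_0\text{ to }x\}.$$
Then $f=0$ on $K_0$, and $|f(x)-f(y)|\le|x-y|$ whenever $|x-y|<\delta_0$. Since $\operatorname{Diam}K=6A=R\delta_0$, both constructions give $(R,L)$-tasks.

We check that, also in the connected case, $f=M$ on $B(z,\delta_0)$ for every elbow $z\in W$. Take a chain from $K_0$ to this ball. Its last point in $K_0\cup I$ lies in $I$, because $\operatorname{dist}(K_0,K_1)\ge\delta_0$. Follow the chain from there to the first later point that is not within $\delta_0$ of the lowest floor. That point has height at most $-2+2\delta_0$. It is therefore next to the foot of the spine, and its horizontal part is within $1$ of $p_0$.

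Give each point of this portion an index $j$ such that its horizontal part is within $4$ of $[p_{j-1},p_j]$. We can start with index $m$ and end with index $1$. By Lemma A.5, points whose indices differ by at least $2$ are more than $2$ apart. So the index changes by at most $1$ in each step, and the length is at least $2\lfloor(m-1)/2\rfloor\ge m-2\ge M$.

*Part 5: estimation of the number of neurons.* There are $N'\ge(cA)^d$ positions for optional pins, whereas $N=|B_A|/\Delta\le(2A)^d$. Include each optional pin independently with probability $1/2$. For $k\in\Gamma$, put $b_k=M$ if $z_0+k\in W$, and $b_k=0$ otherwise.

For fixed $\theta$ we have $\sum b_ke_{-\theta}(k)=M(w+\zeta/2)$. Here $w$ is deterministic, and $\zeta$ is a sum of $N'$ unimodular numbers with independent random signs. We have $\mathbb E|\zeta|^2=N'$ and $\mathbb E|\zeta|^4\le3N'^2$. By the Paley–Zygmund inequality, $|\zeta|^2\ge N'/2$ with probability at least $1/12$. Since $\zeta$ is symmetric, $|w+\zeta/2|\ge\sqrt{N'/8}$ with probability at least $1/24$. By Fubini's theorem we can fix the pins so that
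$$\Big|\sum b_ke_{-\theta}(k)\Big|\ge Me^{-Cd}\sqrt N$$
for a set of $\theta$ of probability at least $1/24$.

Now let $g$ solve the task. Define $F=f$ on $K$, $F=g$ on $B_{3A}\setminus K$, and $F=0$ elsewhere. Then $|g-F|\le2$ on $B_{3A}$, and Part 3 gives assumption 1 of Lemma 2.3.

Part 4 gives assumption 2 at the elbows in $W$. Any other elbow $z$ has distance more than $0.7$ from $W$, by Lemma A.4(c). The ball $B(z,1/2)$ contains the point $z+(v/2,0)$, whose distance from $\mathcal W$ is at least $1/8$. So this ball lies in $K_0$ if it meets $B_A$, and $F$ vanishes on it in any case.

Let $C_2$ be a large absolute constant. If $\log M\ge C_2d$, Lemma 2.3 applies with $t=\lfloor\frac12\log M\rfloor$. In both classes $t/d\ge c\Lambda$, which gives the lower bounds in (1). If $\log M<C_2d$, then $\Lambda\le C$ and Part 2 suffices. ∎

## 3 Conclusion

Theorem 2.4 shows how far the estimate of [7] can be improved. Its exponential dependence on $R$ can be replaced by $R^d$. The generality of the domain costs a further factor of order $\log^dR$ for connected sets and $\log^d(\|f\|_\infty/\varepsilon)$ for arbitrary sets, when $d$ is fixed.

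The same applies to the approximation of the indicator of one cube, on which the construction of [7] rests. Fix the geometry, and suppose that $K$ contains a point of the cube and a shell around the enlarged cube. Lemmas 2.1 and A.1 then show that the optimal number of neurons has order $\log^d(1/\varepsilon)$, whereas the bound of [7] is a power of $1/\varepsilon$.

Changing the activation can lower the exponent by one and no further. The single sigmoidal activation of Maiorov and Pinkus [11] achieves this, since three of its neurons approximate any ridge function arbitrarily well. For a prescribed activation such as the logistic function or ReLU, our lower bound with exponent $d-1$ applies, but we do not claim that it is sharp. We have not tried to optimize the absolute constants, and the value of $c$ given by the proof is extremely small.

## A Necessary Lemmas

The first lemma is a variant of the construction in [15] with an exponentially small tail.

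**Lemma A.1.** Let $0<\delta\le A$ and let $m\ge d$ be an integer. There are probability measures $\nu_x$ on $B_A$, for $x\in B_A$, with
$$\int_{|y-x|\ge\delta/2}\frac{2|y-x|}\delta\,d\nu_x(y)\le e^{-m},\tag8$$
such that for every bounded Borel $F$ the function $JF(x)=\int F\,d\nu_x$ is a polynomial of degree at most $CmA/\delta$. If $F$ depends only on $\langle a,x\rangle$, so does $JF$.

*Proof.* Let $A=1$ and $N=\lceil2\beta/\delta\rceil$, where $\beta$ is a large absolute constant. The formula
$$k(\cos\vartheta)=\Big(\frac{\sin(N\vartheta/2)}{N\sin(\vartheta/2)}\Big)^{2m}$$
defines a polynomial $k$ of degree less than $mN$. This expression is at least $(2/\pi)^{2m}$ for $\vartheta\le1/N$ and at most $(\pi/(N\vartheta))^{2m}$ on $(0,\pi]$. Hence
$$\int_0^\pi k(\cos\vartheta)\sin^{d-1}\vartheta\,d\vartheta\ge c^mN^{-d},\qquad\int_{\delta/2}^\pi\frac{2\vartheta}\delta k(\cos\vartheta)\sin^{d-1}\vartheta\,d\vartheta\le\pi^{2m}\beta^{-m}N^{-d}.$$

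Lift $x$ to $\tilde x=(x,\sqrt{1-|x|^2})\in S^d$. Let $\nu_x$ be the projection to $B_1$ of the probability measure on $S^d$ with density proportional to $k(\langle\tilde x,\cdot\rangle)$. Projection does not increase distances, so (8) holds for large $\beta$.

The integral defining $JF$ is a polynomial in $\tilde x$ that is even in the last coordinate. It is therefore a polynomial in $x$ of degree less than $mN$. If $F$ depends only on $\langle a,x\rangle$, the integral is invariant under all orthogonal maps fixing $(a,0)$. This proves the last claim. ∎

**Lemma A.2.** For $\rho>0$ and an integer $\mu\ge d$, let $\psi_{\rho,\mu}$ be the probability density proportional to $(1-|x|^2/\rho^2)_+^{\mu-d/2}$. For real $\xi$,
$$|\widehat{\psi_{\rho,\mu}}(\xi)|\le\min\Big\{1,\Big(\frac\mu{\pi\rho|\xi|}\Big)^\mu\Big\}.$$

*Proof.* The transform equals $\mu!\,(\pi\rho|\xi|)^{-\mu}J_\mu(2\pi\rho|\xi|)$, where $J_\mu$ is the Bessel function [17, Chapter IV, Theorem 4.15]. Use $|J_\mu|\le1$ and $\mu!\le\mu^\mu$. ∎

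The remaining lemmas concern the geometry. The next one is due to Rogers [16].

**Lemma A.3.** In every dimension $n$ there is a lattice with minimal distance at least $1$ and covering radius at most $3/2$.

*Proof.* Start with $\Gamma_0=\mathbb Z^n$. If some $x\in\frac13\Gamma_0$ has distance at least $1$ from $\Gamma_0$, replace $\Gamma_0$ by the lattice $\Gamma_0+\{0,x,-x\}$. The minimal distance stays at least $1$ and the density triples, so the process stops. The final covering radius $\mu$ satisfies $\mu\le\mu/3+1$. ∎

**Lemma A.4.** The skeleton has the following properties.

(a) $\operatorname{dist}(x',\mathcal W_s)\le4\operatorname{dist}((x',s),\mathcal W)$ for all $(x',s)$.

(b) For every $s$ and $\beta\in(0,1]$ there are $r\in[\beta^2/2000,\beta/10]$ and a $10r$-separated set $Z\subset\mathcal W_s$ with $\mathcal W_s\subset Z+B_r$.

(c) The two segments meeting at an elbow $z$ consist of the points $z+(-\alpha v,\pm\alpha)$, $0\le\alpha\le1$. All other segments have distance more than $0.7$ from $z$.

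*Proof.* (a) Every point of $\mathcal W$ lies on a curve in $\mathcal W$ that is the graph of a $3$-Lipschitz function of the height, defined for all heights.

(b) By periodicity assume $s\in[0,3]$. For $s\in[1,3]$ the section is a translate of $\Gamma_0$, and we take $Z=\mathcal W_s$ and $r=\beta/10$.

For $s\in[0,1]$ put $Q=\lceil100/\beta\rceil$. Dirichlet's theorem gives integers $p$ and $1\le q\le Q$ with $|qs-p|\le1/Q$. Every point $k+sb$ of the section is then within $3/(qQ)$ of the lattice $\frac1q\Gamma_0$. So the section splits into clusters of diameter at most $r=6/(qQ)$, at mutual distance at least $1/q-r\ge10r$. Let $Z$ contain one point of each cluster.

(c) The other pins and returns of the same layer consist of points $z+(k-\alpha v,\pm\alpha)$ with $k\in\Gamma_0\setminus\{0\}$. Their squared distance from $z$ is at least $(1-\alpha)^2+\alpha^2\ge1/2$. All remaining segments differ from $z$ in height by at least $1$. ∎

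**Lemma A.5.** Let $a$ exceed a suitable absolute constant, and put $m=\lceil a^{d/10}\rceil+2$. There are points $p_0=0,p_1,\dots,p_m$ in $B_a\subset\mathbb R^{d-1}$ such that the segments $[p_{i-1},p_i]$ and $[p_{j-1},p_j]$ are more than $10$ apart whenever $j\ge i+2$.

*Proof.* For $d\le9$, space the points equally along a radius. For $d\ge10$, choose $p_1,\dots,p_m$ independently and uniformly in $B_a$.

Suppose that two such segments come within distance $10$. At the nearest point of the second segment, one of $p_{j-1},p_j$ has barycentric weight at least $1/2$. That endpoint lies within $20$ of the affine hull of the other three endpoints. Comparison of volumes shows that a uniform point of $B_a$ lies within $20$ of a given two-dimensional plane with probability at most $\frac{d-1}2(20/a)^{d-3}$. The total probability of failure is thus at most $m^2d\,(20/a)^{d-3}$. This is less than $1$ for large $a$, uniformly in $d\ge10$. ∎

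## References

[1] F. Andersson, M. Carlsson. On the Kronecker and Carathéodory–Fejér theorems in several variables. arXiv:1506.05566.

[2] M. Benedicks. On Fourier transforms of functions supported on sets of finite Lebesgue measure. *J. Math. Anal. Appl.* 106 (1985), 180–183.

[3] C. K. Chui, X. Li, H. N. Mhaskar. Neural networks for localized approximation. *Math. Comp.* 63 (1994), 607–623.

[4] R. Eldan, O. Shamir. The power of depth for feedforward neural networks. *COLT*, 2016.

[5] N. Fontes-Merz. A multidimensional version of Turán's lemma. *J. Approx. Theory* 140 (2006), 27–30.

[6] P. Geuchen, P. Salanevich, O. Schavemaker, F. Voigtlaender. On best approximation by multivariate ridge functions with applications to generalized translation networks. arXiv:2412.08453.

[7] F. Hakl, V. Fojtík. A general constructive upper bound on shallow neural nets complexity. arXiv:2510.06372.

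[8] P. Jaming. Nazarov's uncertainty principles in higher dimension. *J. Approx. Theory* 149 (2007), 30–41.

[9] V. E. Maiorov. On best approximation by ridge functions. *J. Approx. Theory* 99 (1999), 68–94.

[10] V. E. Maiorov, R. Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. *Adv. Comput. Math.* 13 (2000), 79–103.

[11] V. E. Maiorov, A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing* 25 (1999), 81–91.

[12] B. Malgrange. Existence et approximation des solutions des équations aux dérivées partielles et des équations de convolution. *Ann. Inst. Fourier* 6 (1956), 271–355.

[13] H. N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8 (1996), 164–177.

[14] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Math. J.* 5 (1994), 663–717.

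[15] D. J. Newman, H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964, 208–219.

[16] C. A. Rogers. A note on coverings and packings. *J. London Math. Soc.* 25 (1950), 327–331.

[17] E. M. Stein, G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton University Press, 1971.
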